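# Oracle complexity of smooth games in non-Euclidean norms: the product lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth convex-concave game on Euclidean balls can be solved to accuracy $\varepsilon$ with $O(1/\varepsilon)$ gradient evaluations. In the $\ell_p$ norms with $p>2$ the usual methods lose this rate. We ask whether the loss comes from the methods or from the problem, and show that it comes from the problem. Up to logarithms, every randomized algorithm needs $\varepsilon^{-1/2-p/(p+2)}$ evaluations on $\ell_p$ balls and $\varepsilon^{-2}$ evaluations on cubes. A nearly dimension-free rate of order $1/\varepsilon$ is therefore available if and only if $p\le2$. The hard games are cocoercive. For this class we prove a matching upper bound when one player is Euclidean: the complexity of the game is then the product of the complexities of the two players' own minimization problems.

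## 1 Introduction

Zero-sum games underlie adversarial training, robust learning and generative modelling. Their basic tractable model is the smooth convex-concave game, for which mirror-prox reaches an error $O(1/T)$ after $T$ gradient evaluations [15]. This result requires a regularizer that is strongly convex and of small range on the domain. No such regularizer exists for the $\ell_p$ norms with $p>2$ or for the spectral norm, which include the geometries associated with sign-based and spectral optimizers [3]. We prove that in these geometries no method at all attains the rate $1/T$.

### 1.1 Motivation: the $\ell_\infty$ barrier

A function that is $1$-strongly convex for $\|\cdot\|_\infty$ varies by $\Omega(d)$ on the cube $[-1,1]^d$ [20]. This obstacle has been circumvented in two important cases. For smooth minimization, the Frank-Wolfe method has rate $1/T$ in every norm [9]. For bilinear games between a box and a simplex, Sherman obtained the rate $1/T$, up to logarithms, through area convexity [19, 10].

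One may thus hope that the barrier can also be removed for general smooth games on $\ell_p$ balls. To our knowledge, no lower bound of higher order than $1/\varepsilon$ was known for these games. The table summarizes our results, with logarithms omitted.

| Norms of the two players | Lower bound (smooth, and even cocoercive, games) | Upper bound (cocoercive games) |
|---|---|---|
| $\ell_p\times\ell_2$, $p\ge2$ | $\varepsilon^{-1/2-p/(p+2)}$ | $\varepsilon^{-1/2-p/(p+2)}$ |
| $\ell_\infty\times\ell_2$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-3/2}$ |
| $\ell_\infty\times\ell_\infty$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |

The first lower bound also holds for $\ell_p\times\ell_r$ with any $r\ge2$.

### 1.2 Mathematical setting

Let $p,r\in[2,\infty]$, with conjugate exponents $p^*,r^*$. Set $\alpha=p/(p+2)$, with $\alpha=1$ for $p=\infty$. The domains are
$$X=\{x\in\mathbb R^d:\|x\|_p\le R_x\},\qquad Y=\{y\in\mathbb R^d:\|y\|_r\le R_y\}.$$
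For $z=(x,y)$ we put $\|z\|^2=\|x\|_p^2+\|y\|_r^2$ and denote the dual norm by $\|\cdot\|_*$.

A *game* is a differentiable function $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ that is convex in $x$ and concave in $y$. With $F=(\nabla_xf,-\nabla_yf)$, we consider two assumptions, each required for all $z,z'$:

**(A₁)** *Smoothness:* $\|F(z)-F(z')\|_*\le L\|z-z'\|$.

**(A₂)** *Cocoercivity:* $\|F(z)-F(z')\|_*^2\le L\langle F(z)-F(z'),z-z'\rangle$.

Assumption (A₂) implies (A₁). It is standard in the theory of learning in games [13].

An algorithm makes $T$ adaptive, possibly random, queries in $X\times Y$ and receives $f$ and $\nabla f$ at each of them. It then outputs a point $\hat x\in X$, whose error is
$$\Phi(\hat x)-\min_X\Phi,\qquad\text{where }\Phi(x)=\max_{y\in Y}f(x,y).$$
For any $\hat y\in Y$, this error is at most the duality gap $\Phi(\hat x)-\min_Xf(\cdot,\hat y)$. Our lower bounds concern the error and our upper bounds the duality gap, so all of them hold for both criteria.

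Let $\mathcal T_{p,r}$ be the least $T$ such that, in every dimension, some algorithm has error at most $\varepsilon$ with probability at least $1/2$ on every game satisfying (A₂). A lower bound on $\mathcal T_{p,r}$ is also a lower bound for the larger class (A₁). We write
$$Q_x=\frac{LR_x^2}{\varepsilon},\qquad Q_y=\frac{LR_y^2}{\varepsilon},\qquad\lambda=\log(Q_xQ_y),$$
and always suppose $Q_x,Q_y\ge2$. The letters $c,C$ denote positive absolute constants.

## 2 Theoretical results

### 2.1 Literature review

When $f$ does not depend on $y$, the complexity is $Q_x^\alpha$ up to logarithms [16, 1, 8]. For $p=r=2$, bilinear couplings already require $\Omega(\sqrt{Q_xQ_y})$ queries [18]. For games with $2<p<\infty$, uniformly convex regularizers give an upper bound of order $\varepsilon^{-p/2}$, see [21] and, for the gradient norm, [6]. The recent work [14] treats a different situation, where regularity is Euclidean and the domain is an $\ell_1$ ball.

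Our proofs use several known ideas. Guzmán and Nemirovski [8] obtain their bound by smoothing a maximum of shifted coordinates. The passage from a chain of coordinates to a bound for randomized algorithms is that of [22, 4, 7]. Multiplicative lower bounds are known for Euclidean *nonconvex*-strongly-concave games [11, 23], where a chain of dual variables is inserted between consecutive primal variables. Those constructions are not convex in $x$. Our upper bound nests two optimal methods, as in [12], and uses an inexact model in the sense of [5].

The new ingredient is the hard game, which we first describe informally. A smooth convex function cannot hide many coordinates, because smoothing spreads its gradient over many new coordinates at once. We let the second player control a gate in front of each coordinate. Since the game is smooth, a little mass leaks through closed gates. The usual regularizers would spread even this small leak very far. We therefore build convex regularizers in which the entropy of a coordinate is weighted by the mass located *after* it. They remain strongly convex for $\|\cdot\|_1$, yet they barely spread a small tail.

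### 2.2 Basic reminders

We use the following standard facts.

**(R₁)** If $h$ is convex on $\mathbb R^N$ and $\nabla h$ is $K$-Lipschitz from a norm to its dual, then $\|\nabla h(s)-\nabla h(s')\|_*^2\le K\langle\nabla h(s)-\nabla h(s'),s-s'\rangle$ [17].

**(R₂)** For $2\le\nu<\infty$, the gradient of $\frac12\|\cdot\|_\nu^2$ is $(\nu-1)$-Lipschitz from $\ell_\nu$ to $\ell_{\nu^*}$. Moreover, Clarkson's inequality $\|\frac{a+b}2\|_\nu^\nu+\|\frac{a-b}2\|_\nu^\nu\le\frac12(\|a\|_\nu^\nu+\|b\|_\nu^\nu)$ holds. See [2].

**(R₃)** (Danskin.) If $\phi$ is $C^1$, $U$ is compact and $\phi(z,\cdot)$ has a unique maximizer $u$ on $U$, then $\max_U\phi(z,\cdot)$ is differentiable at $z$ with gradient $\nabla_z\phi(z,u)$.

**(R₄)** A concave function with $L'$-Lipschitz gradient can be maximized on $Y$ to accuracy $\delta$ with $O(1+L'R_y^2/\delta)$ queries in $Y$ [9]. If $r=2$ and the function is $\mu$-strongly concave, the restarted accelerated method needs $O\big(\sqrt{L'/\mu}\,\log(2+\mu R_y^2/\delta)\big)$ queries in $Y$ [17].

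### 2.3 Definition of gated games

Let $B,W\ge1$ be integers and set
$$N=2BW,\qquad\ell=\log(1+N^2)>1,\qquad\tau=\frac1{8N^2}.$$
For $u\in\mathbb R^N$ we denote its tails by $t_j=(Su)_j=\sum_{i\ge j}u_i$, with $t_{N+1}=0$. The vector of ones is $\mathbf 1$.

**Definition 1.** Let $U\subset[0,1]^N$ be compact and convex, let $E$ be $C^2$ near $U$, and let
$$h(s)=\frac\kappa2\|(s-\tau\mathbf 1)_+\|_\nu^2,\qquad\kappa>0,\quad2\le\nu<\infty.$$
The associated *gated game* is
$$g(\xi,\eta)=\max_{u\in U}\big\{\langle\xi,u\rangle-E(u)-h(Su-\eta)\big\},\qquad\xi,\eta\in\mathbb R^N.\tag{1}$$

Thus $\eta_j$ is, up to $\tau$, the mass that may pass gate $j$ free of charge. We need three assumptions, with positive parameters $\sigma,K,\rho_x,\rho_y,\Gamma$ and an integer $m\ge1$.

**(A₃)** $\nabla^2E(u)[a,a]\ge\sigma\|a\|_{p^*}^2$ for all $u\in U$ and $a\in\mathbb R^N$, and $\nabla h$ is $K$-Lipschitz from $\ell_r$ to $\ell_{r^*}$.

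**(A₄)** For every $k\ge0$, if $|\xi_j|,|\eta_j|<\tau$ for all $j>k$, then the maximizer in (1) has $u_j=0$ for all $j>k+m$.

**(A₅)** Let $G(\xi)=\max_{\|\eta\|_r\le\rho_y}g(\xi,\eta)$. If $|\xi_j|<\tau$ for all $j>N/2$, then $G(\xi)\ge\Gamma+\min_{\|\xi'\|_p\le\rho_x}G(\xi')$.

**Lemma 1.** *Suppose that a gated game satisfies (A₃)–(A₅) and*
$$\frac{2\rho_x^2}{\sigma\Gamma}\le Q_x,\qquad\frac{2K\rho_y^2}{\Gamma}\le Q_y.\tag{2}$$
*Then $\mathcal T_{p,r}>BW/m$. This bound holds in a dimension polynomial in $N,\rho_x,\rho_y$.*

The proof is in Appendix A.1. To verify (A₄) we will use the marginal costs at the maximizer $u$:
$$M_j=\partial_jE(u)+\sum_{i\le j}v_i-\xi_j,\qquad v=\nabla h(Su-\eta).\tag{3}$$
The number $-M_j$ is the $j$-th partial derivative of the objective in (1). Note that $v\ge0$, and that $v_i=0$ when $t_i-\eta_i\le\tau$.

Both of our energies $E$ are built from the function
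$$\theta(s)=\frac1\ell\int_0^s\log(1+N^2s')\,ds'.$$
On $[0,1]$ it satisfies
$$0\le\theta(s)\le s,\qquad0\le\theta'(s)\le1,\qquad\theta''(s)=\frac1{\ell(s+N^{-2})}\ge\frac1{2\ell}.$$

**Lemma 2.** *For all $u\in[0,1]^N$ and $a\in\mathbb R^N$,*
$$\sum_j\Big(t_j+\frac1N\Big)\theta''(u_j)\,a_j^2\ge\frac{\|a\|_1^2}{2\ell^2}.$$

**Proof.** The inequality $1-s\le\log(1/s)$ gives
$$\sum_j\frac{u_j}{t_j+1/N}\le\sum_j\log\frac{t_j+1/N}{t_{j+1}+1/N}=\log(1+Nt_1)\le\ell.$$
Also $\sum_jN^{-2}/(t_j+1/N)\le1$. Hence the reciprocals of the weights $(t_j+1/N)\theta''(u_j)$ sum to at most $\ell(\ell+1)\le2\ell^2$. The Cauchy-Schwarz inequality gives the claim. ∎

### 2.4 Lower bounds

**Theorem 1.** *Let $p,r\in[2,\infty]$ and $\min(Q_x,Q_y)\ge C\lambda^2$. Then*
$$\mathcal T_{p,r}\ge c\,\frac{Q_x^{p/(p+2)}\,Q_y^{1/2}}{\lambda^3}.$$
*The bound holds in a dimension polynomial in $Q_xQ_y$.*

**Proof.** Let $U$ be the probability simplex. Take $\nu=2$, $\kappa=3W$ and
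$$E(u)=\sum_{j=1}^N\Big[\Big(t_{j+1}+\frac1N\Big)\theta(u_j)+Wu_j^2+\frac{t_{j+1}^2}W+\frac{3j}Wu_j\Big].$$

*Step 1: (A₃).* For a direction $a$, put $b=Sa$. Then
$$\nabla^2E[a,a]=\sum_j\Big[\Big(t_{j+1}+\frac1N\Big)\theta''(u_j)a_j^2+2\theta'(u_j)a_jb_{j+1}+2Wa_j^2+\frac2Wb_{j+1}^2\Big].$$
Since $2|a_jb_{j+1}|\le Wa_j^2+b_{j+1}^2/W$, we have
$$\nabla^2E[a,a]\ge\sum_j\Big[\Big(t_{j+1}+\frac1N\Big)\theta''(u_j)+W\Big]a_j^2.$$
The right side is at least $W\|a\|_2^2$. Because $u_j\theta''(u_j)\le1\le W$, Lemma 2 shows that it is also at least $\|a\|_1^2/(2\ell^2)$. By the interpolation inequality $\|a\|_{p^*}\le\|a\|_1^{1-2/p}\|a\|_2^{2/p}$, we may take
$$\sigma=\frac{W^{2/p}}{2\ell^2}.$$
As $\nabla h(s)=3W(s-\tau\mathbf 1)_+$, we may take $K=3WN^{1-2/r}$.

*Step 2: (A₄).* We have
$$\partial_jE=\Big(t_{j+1}+\frac1N\Big)\theta'(u_j)+2Wu_j+\frac{3j}W+\sum_{i<j}\Big[\theta(u_i)+\frac{2t_{i+1}}W\Big].$$
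Suppose $|\xi_j|,|\eta_j|<\tau$ for $j>k$, and let $J$ be the last index with $u_J>0$. Optimality on the simplex gives $M_J\le M_j$ for every $j$. For $k<j<J$ we have $v_{j+1}\ge3W(t_{j+1}-2\tau)$. Dropping nonnegative terms, we obtain
$$0\ge M_J-M_j\ge\frac3W-\Big(t_{j+1}+\frac1N\Big)-2Wu_j+3W(t_{j+1}-2\tau)-2\tau.$$
Now $1/N\le1/W$, $(6W+2)\tau\le1/W$ and $3W-1\ge2W$. It follows that $u_j\ge t_{j+1}+1/(2W^2)$, that is,
$$t_j+\frac1{2W^2}\ge2\Big(t_{j+1}+\frac1{2W^2}\Big),\qquad k<j<J.$$
Since $t_{k+1}\le1$, this forces $2^{J-k-1}\le1+2W^2\le e^\ell$. Thus (A₄) holds with $m=\lfloor3\ell\rfloor$.

*Step 3: (A₅).* Take $\rho_x=13BN^{1/p}$ and $\rho_y=N^{1/r}$. Since $E,h\ge0$, we have $G(-13B\mathbf 1)\le-13B$.

Now let $|\xi_j|<\tau$ for $j>N/2$. Choose $\eta=\mathbf 1$, and let $u$ be uniform on the last $W$ coordinates. Then $h(Su-\eta)=0$ and $E(u)\le2+1+2B+6B\le11B$. Hence $G(\xi)\ge-\tau-11B\ge-12B$, and (A₅) holds with $\Gamma=B$.

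*Step 4: parameters.* We have
$$\frac{\rho_x^2}{\sigma\Gamma}=338\,\ell^2B\,(2B)^{2/p}\le676\,\ell^2B^{1/\alpha},\qquad\frac{K\rho_y^2}\Gamma=6W^2.$$
Take $B=\lfloor(cQ_x/\lambda^2)^\alpha\rfloor$ and $W=\lfloor(Q_y/12)^{1/2}\rfloor$. For small $c$ we have $N\le Q_xQ_y/2$, so that $\ell\le2\lambda$ and (2) holds. For large $C$ the hypothesis ensures $B,W\ge1$. Lemma 1 gives $\mathcal T_{p,r}>BW/(6\lambda)$, which implies the claim. ∎

On a cube the gates can be much stiffer. We combine them with an energy that has no large quadratic term.

**Theorem 2.** *Let $\min(Q_x,Q_y)\ge C\lambda^4$. Then*
$$\mathcal T_{\infty,\infty}\ge c\,\frac{Q_xQ_y}{\lambda^5}.$$
*The bound holds in a dimension polynomial in $Q_xQ_y$.*

**Proof.** Put $P=11\ell^2N$. Take $U=[0,1]^N$, $\nu=1+\ell$, $\kappa=8P$ and $E(u)=E_0(u)-P\sum_ju_j$, where
$$E_0(u)=\sum_{j=1}^N(1+t_{j+1})\big[\theta(u_j)+4\ell\log(1+t_{j+1})\big]\ge0.$$

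*Step 1: (A₃).* Write $q_j=1+t_{j+1}$ and $b=Sa$. The $j$-th term of $\nabla^2E[a,a]$ is
$$q_j\theta''(u_j)a_j^2+2\theta'(u_j)a_jb_{j+1}+\frac{4\ell}{q_j}b_{j+1}^2\ \ge\ q_j\Big(\theta''(u_j)-\frac1{4\ell}\Big)a_j^2\ \ge\ \frac{q_j}2\theta''(u_j)a_j^2.$$
Since $t_j+1/N\le2q_j$, Lemma 2 allows $\sigma=1/(8\ell^2)$.

The vector $\nabla h(s)$ is $\kappa$ times the gradient of $\frac12\|\cdot\|_\nu^2$ at $(s-\tau\mathbf 1)_+$. By (R₂) and the inequality $N^{2/\nu}\le e$, it is Lipschitz from $\ell_\infty$ to $\ell_1$ with constant $K=8eP\ell$. The same description of $\nabla h$ gives
$$\|v\|_1\ge\|v\|_{\nu^*}=8P\,\|(Su-\eta-\tau\mathbf 1)_+\|_\nu.\tag{4}$$

*Step 2: (A₄) with $m=1$.* We have
$$\partial_jE_0=q_j\theta'(u_j)+\sum_{i<j}\big[\theta(u_i)+4\ell(1+\log q_i)\big]\ge0.$$
Suppose $|\xi_j|,|\eta_j|<\tau$ for $j>k$. Assume, for a contradiction, that the last index $J$ with $u_J>0$ satisfies $J\ge k+2$.

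Optimality gives $M_J\le0$. Moreover $v_i=0$ for $i>J$, because there $t_i=0$ and $|\eta_i|<\tau$. By (3), it follows that $\|v\|_1\le P+\tau\le2P$. Then (4) yields
$$8P(t_{k+1}-2\tau)\le2P,\qquad\text{so}\qquad t_{k+1}\le\frac12.$$
In particular $u_{k+1}<1$, and optimality gives $M_{k+1}\ge0$. However,
$$M_J-M_{k+1}\ge4\ell-q_{k+1}-2\tau\ge4-\frac32-\frac14>0,$$
which contradicts $M_J\le0\le M_{k+1}$.

*Step 3: (A₅).* Take $\rho_x=P$ and $\rho_y=W$. Since $E_0,h\ge0$, we have $G(-P\mathbf 1)\le0$.

Now let $|\xi_j|<\tau$ for $j>N/2$. Choose $\eta=W\mathbf 1$, and let $u$ be the indicator of the last $W$ coordinates. Then $h(Su-\eta)=0$ and
$$E_0(u)\le W(1+W)+4\ell N(1+W)\log(1+W)\le9\ell^2NW.$$
Therefore $G(\xi)\ge W(P-\tau)-9\ell^2NW\ge\ell^2NW$. We take $\Gamma=\ell^2NW$.

*Step 4: parameters.* We have
$$\frac{\rho_x^2}{\sigma\Gamma}=1936\,\ell^4B,\qquad\frac{K\rho_y^2}\Gamma=88e\,\ell W.$$
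Take $B=\lfloor cQ_x/\lambda^4\rfloor$ and $W=\lfloor cQ_y/\lambda\rfloor$. As before, $\ell\le2\lambda$, condition (2) holds and $B,W\ge1$. Lemma 1 gives $\mathcal T_{\infty,\infty}>BW$. ∎

**Remark 1.** The proof of Lemma 1 only uses that the answer to a query depends on $f$ in an arbitrarily small neighborhood of the query point. Both theorems therefore hold for every local oracle in the sense of [8].

### 2.5 Convergence of the nested scheme

**Theorem 3.** *For games satisfying (A₂), a deterministic algorithm reaches duality gap at most $\varepsilon$ with*

1. *$C\,Q_x^{p/(p+2)}Q_y^{1/2}\log Q_x$ queries when $r=2$;*
2. *$C\,Q_xQ_y\min(Q_x,Q_y)$ queries when $p=r=\infty$.*

*In particular, under the hypothesis of Theorem 1, $\mathcal T_{p,2}$ equals $Q_x^{p/(p+2)}Q_y^{1/2}$ up to logarithmic factors, for every $p\in[2,\infty]$.*

**Proof.** For $\mu\ge0$, put $f_\mu=f-\frac\mu2\|y\|_2^2$ and $\Phi_\mu(x)=\max_Yf_\mu(x,\cdot)$. We first show that, for all $x,a\in\mathbb R^d$,
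$$\Phi_\mu(x+a)+\Phi_\mu(x-a)\le2\Phi_\mu(x)+L\|a\|_p^2.\tag{5}$$

If $\mu>0$, the maximizer $y(x)$ is unique, and (R₃) gives $\nabla\Phi_\mu(x)=\nabla_xf(x,y(x))$. Let $\Delta$ denote differences between two points of the form $(x,y(x))$. Adding their optimality conditions gives $\langle\Delta\nabla_yf,\Delta y\rangle\ge\mu\|\Delta y\|_2^2\ge0$. Hence (A₂) implies
$$\|\Delta\nabla_xf\|_{p^*}^2\le L\langle\Delta\nabla_xf,\Delta x\rangle.$$
So $\nabla\Phi_\mu$ is $L$-Lipschitz, which proves (5). The case $\mu=0$ follows by letting $\mu\to0$.

Given $x'\in X$, let $y'\in Y$ maximize $f_\mu(x',\cdot)$ to accuracy $\delta$, and set
$$\varphi(x)=f_\mu(x',y')+\langle\nabla_xf(x',y'),x-x'\rangle.$$
Convexity gives $\varphi\le f_\mu(\cdot,y')\le\Phi_\mu$. Apply (5) at $x'$ and use $\Phi_\mu(2x'-x)\ge2\varphi(x')-\varphi(x)$. This yields
$$\varphi(x)\le\Phi_\mu(x)\le\varphi(x)+L\|x-x'\|_p^2+2\delta.\tag{6}$$

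We run the scheme of Lemma 3 (Appendix A.2) with these models, with $I=\lceil(96Q_x)^\alpha\rceil$ iterations and $\delta=\varepsilon/(8I)$. Let $y_i$ be the point $y'$ used at iteration $i$, and let $\hat y$ be the average of the $y_i$ with weights proportional to $i$. Since $\varphi_i\le f(\cdot,y_i)$ and $f$ is concave in $y$, the lemma gives
$$\Phi_\mu(\hat x)\le\min_Xf(\cdot,\hat y)+\varepsilon/2.$$

For $r=2$, take $\mu=\varepsilon/R_y^2$, so that $\Phi\le\Phi_\mu+\varepsilon/2$. By (R₄), each $y_i$ costs $O(Q_y^{1/2}\log Q_x)$ queries. This proves the first claim.

For $p=r=\infty$, take $\mu=0$. Each $y_i$ costs $O(Q_yI)$ queries, for a total of $O(Q_x^2Q_y)$. Assumption (A₂) and the duality gap are both symmetric in the players, so we may exchange them. This proves the second claim. ∎

## 3 Applications

We can now answer the question of Section 1.1.

**Corollary 1.** *Let $p=r\in[1,\infty]$ and $Q_x=Q_y=Q$. The following statements are equivalent:*

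1. *for every $\gamma>0$, games satisfying (A₁) in dimension $d$ can be solved to accuracy $\varepsilon$ with $O_\gamma(Q^{1+\gamma}d^\gamma)$ queries;*
2. *$p\le2$.*

**Proof.** For $p\le2$, mirror-prox needs $O(Q\log(2d))$ queries [15]. For $p>2$, Theorem 1 gives the exponent $\frac12+\frac p{p+2}>1$ in a dimension polynomial in $Q$. This contradicts the first statement for small $\gamma$. ∎

**Corollary 2.** *Theorems 1 and 2 remain true for square matrices with the Schatten $p$- and $r$-norms, and in particular for the spectral norm.*

**Proof.** Compose the hard game with the map that extracts the diagonal of each matrix. This map sends a Schatten ball onto the corresponding vector ball, and its adjoint is an isometry for the dual norms. Thus (A₂) and the error are preserved. Each query to the matrix game is answered by one query to the vector game. ∎

For equal radii $R$, no method can therefore guarantee an error below $LR^2/\sqrt T$, up to logarithms, on high-dimensional cubes or spectral balls. This covers momentum, optimism and adaptive preconditioning. On the same domains, a single player minimizes at rate $LR^2/T$.

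Theorem 3 also bears on the design of adversarial training. Its algorithm retrains the Euclidean player to high accuracy after each move of the other player. By Theorem 1, warm starts and single-loop schemes can improve its worst-case cost on cocoercive games by logarithmic factors at most.

## 4 Discussion and conclusion

We asked whether smooth games on $\ell_p$ balls can be solved at the Euclidean rate when $p>2$. They cannot. The difficulties of the two players multiply, both when one player is Euclidean and when both play on cubes. In the first case the product is the exact complexity of cocoercive games, up to logarithms.

We have not determined every exponent. On two cubes, the exponent for cocoercive games lies between $2$ and $3$. Our upper bounds use (A₂), so the class (A₁) may be harder than our lower bounds show. Finally, our constructions need $r\ge2$ and do not cover nonlinear games between a box and a simplex.

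## A Appendix

### A.1 From gated games to oracle lower bounds

**Proof of Lemma 1.**

*Step 1: regularity.* The function $g$ is convex in $\xi$, as a maximum of affine functions. It is concave in $\eta$, because the objective in (1) is jointly concave in $(u,\eta)$. By (A₃) the maximizer $u$ is unique, and (R₃) gives $\nabla_\xi g=u$ and $\nabla_\eta g=v$.

Let $\Delta$ denote differences between two points. Adding the two optimality conditions gives $\langle\Delta\xi-\Delta\nabla E-S^\top\Delta v,\Delta u\rangle\ge0$. By (A₃) and (R₁),
$$\langle\Delta u,\Delta\xi\rangle-\langle\Delta v,\Delta\eta\rangle\ \ge\ \langle\Delta\nabla E,\Delta u\rangle+\langle\Delta v,S\Delta u-\Delta\eta\rangle\ \ge\ \sigma\|\Delta u\|_{p^*}^2+\frac1K\|\Delta v\|_{r^*}^2.\tag{7}$$

*Step 2: locality.* Let $\Pi_k$ set the coordinates of index greater than $k$ to zero. On the open set where $|\xi_j|,|\eta_j|<\tau$ for all $j>k$, we claim that
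$$g(\xi,\eta)=g(\Pi_{k+m}\xi,\Pi_{k+m}\eta).\tag{8}$$
Indeed, (A₄) applies at both points, so both maximizers vanish beyond the index $k+m$. For any $u$ with this property, the truncation changes neither $\langle\xi,u\rangle$ nor $(Su-\eta-\tau\mathbf 1)_+$.

*Step 3: random embedding.* Put
$$\rho=\max(\rho_x,\rho_y),\qquad n=\lceil2\rho^2\tau^{-2}\log(40N^2)\rceil,\qquad d=Nn.$$
Split $x$ and $y$ into $N$ blocks $x^j,y^j\in\mathbb R^n$. Draw independent uniform vectors $\zeta_j,\zeta_j'\in\{\pm1\}^n$ and define
$$\xi_j(x)=\frac{\rho_x}{R_x}\,n^{-1/p^*}\langle\zeta_j,x^j\rangle,\qquad\eta_j(y)=\frac{\rho_y}{R_y}\,n^{-1/r^*}\langle\zeta_j',y^j\rangle,$$
$$f(x,y)=\frac{2\varepsilon}\Gamma\,g(\xi(x),\eta(y)).$$
By Hölder's inequality, the linear map $\xi(\cdot)$ has norm at most $\rho_x/R_x$. Taking each $x^j$ proportional to $\zeta_j$ shows that it maps $X$ onto the $\ell_p$ ball of radius $\rho_x$. The corresponding statements hold for $\eta(\cdot)$.

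By (7), the game $f$ satisfies (A₂) with the constant
$$\frac{2\varepsilon}\Gamma\max\Big\{\frac{\rho_x^2}{\sigma R_x^2},\frac{K\rho_y^2}{R_y^2}\Big\},$$
which is at most $L$ by (2).

For fixed $x\in X$ we have $\|x^j\|_2\le n^{1/2-1/p}R_x$. Hoeffding's inequality then gives
$$\mathbb P(|\xi_j(x)|\ge\tau)\le2e^{-n\tau^2/(2\rho^2)}\le\frac1{20N^2}.\tag{9}$$
The same bound holds for $\eta_j(y)$ when $y\in Y$.

*Step 4: the run of an algorithm.* Consider an algorithm making $T\le N/(2m)=BW/m$ queries. In an auxiliary run, answer its $i$-th query using the function
$$f_i(x,y)=\frac{2\varepsilon}\Gamma\,g(\Pi_{im}\xi(x),\Pi_{im}\eta(y)).$$
Regard the output as the $(T+1)$-th point of this run. The $i$-th point is independent of all $\zeta_j,\zeta_j'$ with $j>(i-1)m$.

Apply (9) and a union bound over at most $N$ points and $2N$ coordinates. With probability at least $9/10$, for every $i\le T+1$, the $i$-th point satisfies $|\xi_j|,|\eta_j|<\tau$ for all $j>(i-1)m$.

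On this event, (8) shows that $f_i=f$ near the $i$-th query. By induction, the true run coincides with the auxiliary one. Since $Tm\le N/2$, assumption (A₅) shows that the output has error at least $2\varepsilon$. Consequently, for some fixed choice of signs, the algorithm fails with probability at least $9/10$. ∎

### A.2 An accelerated scheme on $\ell_p$ balls with inexact models

The following is an inexact version of the method of [16, 1]. We include the proof because we need the lower model in the conclusion.

**Lemma 3.** *Suppose that for each $x'\in X$ we can obtain an affine function $\varphi$ satisfying (6). Then, after obtaining $I$ such functions $\varphi_1,\dots,\varphi_I$, we can output $\hat x\in X$ with*
$$\Phi_\mu(\hat x)\le\min_X\frac{\sum_{i\le I}i\,\varphi_i}{\sum_{i\le I}i}+\frac{24LR_x^2}{I^{1+2/p}}+2\delta I.$$

**Proof.** Let $p<\infty$. Put $w_i=i(i+1)/2$, $\beta=4LR_x^2I^{1-2/p}$, $H_0(x)=\beta\|x\|_p^p/R_x^p$ and $s_0=\bar x_0=0$. At iteration $i$, obtain $\varphi_i$ at the point
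$$x_i=\frac{w_{i-1}\bar x_{i-1}+is_{i-1}}{w_i},$$
and set
$$H_i=H_{i-1}+i\varphi_i,\qquad s_i\in\arg\min_XH_i,\qquad\bar x_i=\frac{w_{i-1}\bar x_{i-1}+is_i}{w_i}.$$

Let $d_i=\|s_i-s_{i-1}\|_p/(2R_x)\le1$. Compare $H_{i-1}(s_{i-1})$ with the value of $H_{i-1}$ at the midpoint of $s_{i-1}$ and $s_i$. Clarkson's inequality gives
$$H_i(s_i)\ge H_{i-1}(s_{i-1})+2\beta d_i^p+i\varphi_i(s_i).$$
On the other hand, $\bar x_i-x_i=i(s_i-s_{i-1})/w_i$ and $i^2\le2w_i$, so (6) gives
$$w_i\Phi_\mu(\bar x_i)\le w_{i-1}\Phi_\mu(\bar x_{i-1})+i\varphi_i(s_i)+8LR_x^2d_i^2+2\delta w_i.$$
Distinguishing the cases $d_i\le I^{-1/p}$ and $d_i>I^{-1/p}$, we see that
$$8LR_x^2d_i^2-2\beta d_i^p\le8LR_x^2I^{-2/p}.$$
Summing over $i$ yields
$$w_I\Phi_\mu(\bar x_I)\le\min_XH_I+8LR_x^2I^{1-2/p}+2\delta Iw_I.$$
Since $H_0\le\beta$ on $X$ and $w_I\ge I^2/2$, the point $\hat x=\bar x_I$ satisfies the claim. For $p=\infty$, take $H_0=0$, omit the terms $2\beta d_i^p$ and use $d_i\le1$. ∎
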